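# Transfer Learning from an Overfitted Source: How Much Can Redundant Task-Specific Features Buy?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the linear transfer model of Ju, Lin, Squillante, Liang and Shroff, a source model has a common part, which is transferred, and a task-specific part, which is discarded. They showed that redundant features are better placed in the discarded part. We ask how small such features can make the error of the transferred part when the source fits its noisy samples exactly. The answer depends on the norm that selects the overfitted solution. For the $\ell_1$-norm we obtain a sharp formula. With $n$ samples, $p$ common features of which $s$ are true, and about $np/s$ features in total, the worst-case error is $(2+o(1))\sigma^2s\ln(p/s)/n$. This is the minimax error among all estimators, including the constant, although the source model as a whole generalizes only at a logarithmic rate. For every fixed $\ell_r$-norm with $1<r<\infty$, no number of redundant features gives the parametric rate. The best error is of order $n^{-2/(r+1)}$, and we find its constant and the optimal number of features. We also give conditions under which copying overfitted parameters is asymptotically as good as any use of the source samples.

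## 1 Introduction

Parameter transfer reuses part of a trained source model in a target task. The source model is often large enough to fit every training sample, noise included. Some of the fitted noise is stored in the copied parameters, and the target task inherits it.

Ju et al. [1] studied this effect in a linear model with common and task-specific features. They proved that, for a fixed total number of source features, moving redundant features from the common part to the task-specific part lowers the transferring error. These features absorb noise during training and are then thrown away. This suggests a question that, to our knowledge, has not been asked: *if the learner may add any number of such features, can an overfitted source model transfer as well as the best possible estimator?*

The two obvious choices of norm both look unpromising. With the $\ell_2$-norm, redundant features absorb the signal along with the noise. With the $\ell_1$-norm, the error of the source model decays only logarithmically [7].

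In this paper, we answer the question for every $\ell_r$-norm with $1\le r<\infty$. For $r=1$, *the logarithmic cost of overfitting can be left in the discarded part, and the transferred part is asymptotically minimax*. For $r>1$, *a polynomial loss remains however many features are used*. The proofs rest on an exact finite-sample formula for the distribution of a single learned parameter.

### 1.1 Related Work

Transfer from minimum $\ell_2$-norm solutions is analyzed in [1, 2]. Boharon and Dar [3] debias overparameterized source models, and Hedges [4] shows that the best ridge penalty for the source is generally not the best for transfer. We study parameters that are trained without a penalty and copied unchanged. Kobak et al. [5] observed that added random features act as a ridge penalty.

For a single task with $d$ features, Wang et al. [7] proved that the minimum $\ell_1$-norm solution has error asymptotic to $\sigma^2/\ln(d/n)$. Kur and Pathak [8] refined this and bounded the shrinkage along the signal. Donhauser et al. [9] treated $1<r<2$ for $d\gg n$. For a one-sparse signal they came within logarithmic factors of the minimax rate by letting $r$ approach $1$. Limits for $d\asymp n$, including a soft-thresholding description for $r=1$, appear in [10, 11]. These results do not determine our transferring error. For $r=1$ it can be far smaller than their remainder terms, and for $r>1$ its optimum has $d/n\to1$.

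The minimax constant of sparse Gaussian regression was found in probability by Su and Candès [13] and in expectation by Guo et al. [14]. The latter attain it by combining the Lasso, tuned with $\sigma$, with exhaustive search. Over a class with a mild norm bound, we attain it with one linear program that does not use $\sigma$.

Two works are closest to ours. Descloux and Sardy [6] append a Gaussian noise dictionary to basis pursuit, which is the program we study for $r=1$. Their aim is support recovery, and their recovery theorems concern the case without the dictionary. Adamczak et al. [12] split a minimum $\ell_r$-norm solution, $1<r<\infty$, into a noise-absorbing block and an estimation block that behaves like a regularized estimator. They prove upper bounds up to constants for much more general features, with an estimation block of dimension at most a fraction of $n$. Our $\ell_1$ results allow $p\gg n$ and have sharp constants. Our $\ell_r$ lower bound covers every overparameterized model size.

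## 2 System Model

### 2.1 Ground truth and features

We use the model of [1]. Task $i\in\{1\text{ (source)},2\text{ (target)}\}$ has $n_{(i)}$ independent samples
$$y_{(i)}=x^Tw_{(i)}+z_{(i)}^Tq_{(i)}+\epsilon_{(i)}.$$
The common features $x\in\mathbb R^p$ and the task-specific features $z_{(i)}\in\mathbb R^{p_{(i)}}$ are i.i.d. standard Gaussian. The noise is independent and $\mathcal N(0,\sigma_{(i)}^2)$, with $\sigma_{(i)}>0$. The vector $w_{(1)}$ has at most $s\ge1$ nonzero entries, and $q_{(1)}$ has at most $s_{(1)}$. The other features are *redundant*. The learner may increase $p_{(1)}$ by adding redundant features.

For the source task we abbreviate
$$n=n_{(1)},\quad \sigma=\sigma_{(1)},\quad d=p+p_{(1)},\quad m=d-n,\quad k=s+s_{(1)},\quad \theta=(w_{(1)},q_{(1)}).$$
Its stacked samples are $y=A\theta+\sigma\xi$, where $A\in\mathbb R^{n\times d}$ and $\xi\in\mathbb R^n$ are independent and standard Gaussian.

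### 2.2 Training and options of parameter transfer

We always take $d>n$. The source task is trained to the minimum $\ell_r$-norm overfitted solution
$$\hat\theta=(\tilde w,\tilde q)=\arg\min\{\|b\|_r: Ab=y\},$$
and only $\tilde w\in\mathbb R^p$ is transferred. The case $r=2$ is that of [1].

**Option A** freezes $\tilde w$ and fits only the target-specific parameters. **Option B** uses $\tilde w$ as the initial point and fits all parameters.

### 2.3 Performance evaluation

Let $\|\cdot\|$ be the Euclidean norm, and define
$$\mathcal L_{\rm co}=\mathbb E\|\tilde w-w_{(2)}\|^2,\qquad \mathcal R=\mathbb E\|\tilde w-w_{(1)}\|^2,\qquad \delta=\|w_{(2)}-w_{(1)}\|.$$
The model error $\mathcal L$ is the squared error of all learned target parameters. Theorems 2 and 3 of [1] express $\mathbb E\mathcal L$, under either option, as a nondecreasing affine function of $\mathcal L_{\rm co}$. Their proofs condition on $\tilde w$, so they hold for every $r$. For example, Option A with $n_{(2)}>p_{(2)}+1$ gives
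$$\mathbb E\mathcal L=\mathcal L_{\rm co}+\frac{p_{(2)}(\mathcal L_{\rm co}+\sigma_{(2)}^2)}{n_{(2)}-p_{(2)}-1}.\tag{1}$$
The triangle inequality gives $|\sqrt{\mathcal L_{\rm co}}-\delta|\le\sqrt{\mathcal R}$, and $\mathcal L_{\rm co}=\mathcal R$ when $\delta=0$. We therefore study $\mathcal R$ and call it the transferring error.

## 3 Main Results

All limits are taken as $n\to\infty$. Other quantities may depend on $n$ unless they are said to be fixed.

**Theorem 1 (transferring error for $\ell_1$).** *Let $r=1$ and $L=\ln(d/n)$. Suppose that*
$$L\to\infty,\qquad kL=o(n),\qquad \ln(1+\|\theta\|/\sigma)=o(n).\tag{2}$$
*Then*
$$\mathcal R=(1+o(1))\Bigg[\underbrace{\sum_{j=1}^p\min\Big\{w_{(1),j}^2,\ \frac{2\sigma^2L}{n}\Big\}}_{\text{Term T1}}+\underbrace{\frac pd\cdot\frac{\sigma^2}{L}}_{\text{Term T2}}\Bigg].$$

For the next result, let $K\ge1$ satisfy $\ln K=o(n)$. Let $\Theta$ be the set of $\theta$ with the sparsity of Section 2.1 and $\|\theta\|\le K\sigma$.

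**Theorem 2 (minimax optimality).** *Suppose that $p/s\to\infty$ and $k\ln(p/s)=o(n)$. For $r=1$ and $d=\lceil np/s\rceil$,*
$$\sup_\Theta\mathcal R\ \sim\ \frac{2\sigma^2s\ln(p/s)}{n}\ \sim\ \inf_{\hat w}\sup_\Theta\mathbb E\|\hat w-w_{(1)}\|^2,$$
*where the infimum is over all estimators based on $(A,y)$. Among all $d$ with $L\to\infty$ and $kL=o(n)$, the first equivalence holds if and only if*
$$\ln(d/n)\sim\ln(p/s)\quad\text{and}\quad d\gg\frac{np}{s\ln^2(p/s)}.$$

**Theorem 3 (best transferring error for $\ell_r$).** *Fix $r\in[1,\infty)$, $\sigma$, $p$ and the nonzero entries of $\theta$, with $w_{(1)}\ne0$. Then*
$$\inf_{d>n}\mathcal R\asymp n^{-2/(r+1)}.$$
*The lower bound also holds when $p$ varies with $n$. For $r>1$, let $\mu_r=\mathbb E|Z|^r$ with $Z\sim\mathcal N(0,1)$, and put*
$$\beta=\frac{\sigma^{4-2r}}{\mu_r^2}\sum_{j=1}^p|w_{(1),j}|^{2r-2},\qquad \tau_*=\Big(\frac{p\sigma^2}{r\beta}\Big)^{1/(r+1)}.$$
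*Then*
$$\inf_{d>n}\mathcal R\sim\Big(1+\frac1r\Big)\frac{p\sigma^2}{\tau_*}\,n^{-2/(r+1)},$$
*and $d$ is asymptotically optimal if and only if $d-n\sim\tau_*n^{2/(r+1)}$.*

Appendices B, C and D contain the proofs. We next describe what the theorems imply.

### 3.1 Insights for the $\ell_1$-norm

**(1) The target need not inherit the source's overfitting.** Fitting the noise costs $\sigma^2/L$ in total. Term T2 says that the common part carries only the fraction $p/d$ of this cost. Term T1 is the price of the extra features, and it grows only logarithmically in $d$.

For example, fix $s$ and $s_{(1)}$, and take $p=n^2$. Without redundant task-specific features, $\mathcal R\sim\sigma^2/\ln n$. With $d=\lceil n^3/s\rceil$, the worst-case error is asymptotic to $4\sigma^2s\ln n/n$. The error of the whole source model is still of order $\sigma^2/\ln n$.

**(2) The number of discarded features sets a threshold.** Term T1 is the squared bias of soft thresholding at $\sigma\sqrt{2L/n}$. This threshold scales with the noise level although the learner never uses $\sigma$. If $s$ is also unknown, one can take $d=np$. Under (2), this gives
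$$\mathcal R\le(2+o(1))\ln p\,\Big(\frac{\sigma^2}n+\sum_{j}\min\Big\{w_{(1),j}^2,\frac{\sigma^2}n\Big\}\Big),$$
which has the form and leading constant of the oracle inequality of Donoho and Johnstone [15].

### 3.2 Insights for the other norms

**(3) Redundant features cannot remove the loss when $r>1$.** Near the optimum, the proof gives $\mathcal R\sim p\sigma^2/m+\beta m^r/n^2$. Variance of order $1/n$ needs $m\gtrsim n$, and by then the bias is too large. For the $\ell_2$ solution of [1], the best rate is $n^{-2/3}$. Underparameterized least squares has rate $1/n$ when $p$ and $p_{(1)}$ are fixed.

**(4) For $r>1$, the best overfitted source for transfer fails on its own task.** Every overfitted solution has expected total error at least $\sigma^2n/(m-1)$, by Lemma 1(d) below. At the optimal $d$, this diverges like $n^{(r-1)/(r+1)}$ while $\mathcal R\to0$.

## 4 Further Discussion

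### 4.1 Parameter transfer or sample transfer?

The source samples contain at least as much information as $\tilde w$. When the source is the data-rich task, the difference is asymptotically negligible.

**Proposition 1.** *Assume the conditions of Theorem 2. Suppose also that $\delta=0$, $1\le p_{(2)}=o(n_{(2)})$ and $n_{(2)}/\sigma_{(2)}^2=o(n/\sigma^2)$. Train the source with $r=1$ and $d=\lceil np/s\rceil$, and use Option A. Then*
$$\sup_{\theta\in\Theta,\ q_{(2)}\in\mathbb R^{p_{(2)}}}\mathbb E\mathcal L\ \sim\ \frac{2\sigma^2s\ln(p/s)}n+\frac{\sigma_{(2)}^2p_{(2)}}{n_{(2)}}.$$
*No procedure that uses all samples of both tasks has an asymptotically smaller worst-case error.*

### 4.2 Should true features still be sacrificed?

For $r=2$, it can pay to replace weak true common features by redundant task-specific ones [1]. For $r=1$ and $\delta=0$, little is left to gain. A sacrificed feature contributes $w_{(1),j}^2$ to the error, which is at least its share of Term T1. It also raises the effective noise level for the retained features. At the same $d$, Theorem 1 therefore shows that any such sacrifice saves at most Term T2, to first order. At $d=\lceil np/s\rceil$, Term T2 is a vanishing fraction, about $1/(2L^2)$, of the minimax error.

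## 5 Conclusion

We determined how much redundant task-specific features can improve transfer from an overfitted source. With the $\ell_1$-norm, they make the transferred parameters minimax with the sharp constant. With a fixed $\ell_r$-norm, $1<r<\infty$, the best rate is $n^{-2/(r+1)}$, reached just above the interpolation threshold.

Three problems remain open. Our proofs need independent Gaussian features. The choice $d=\lceil np/s\rceil$ uses $s$, and we have not analyzed a data-driven choice. For $r=1$ and fixed $p$, we found the order $1/n$ but not its constant.

# Supplemental Material

## A Some useful lemmas

Let $Z\sim\mathcal N(0,1)$, with density $\phi$ and upper tail $\bar\Phi$. Put $\psi(x)=|x|^r/r$, with one-sided derivatives $\psi'_\pm$. Write $\Delta=\hat\theta-\theta$, and let $a_j$ be the $j$-th column of $A$.

**Lemma 1 (known facts).** *Let $G\in\mathbb R^{n\times D}$, $g_1\in\mathbb R^n$ and $g_2\in\mathbb R^D$ be independent and standard Gaussian.*

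*(a) (Gordon's inequality [16].) For compact sets $S_1,S_2$ and $c\in\mathbb R$,*
$$\Pr\Big\{\min_{z\in S_1}\max_{x\in S_2}z^TGx<c\Big\}\le2\Pr\Big\{\min_{z\in S_1}\max_{x\in S_2}\big(\|x\|g_1^Tz+\|z\|g_2^Tx\big)\le c\Big\}.$$

*(b) (Escape through a mesh [17, 18].) Let $S$ be a closed subset of the unit sphere with $\omega=\mathbb E\sup_{x\in S}g_2^Tx<\sqrt{n-1}$. Then $\ker G$ meets $S$ with probability at most $\exp(-(\sqrt{n-1}-\omega)^2/2)$.*

*(c) (Dvoretzky–Milman theorem for $\ell_r$ [19, Ch. 5].) Fix $r<\infty$ and $\varepsilon>0$, and put $D_*=D^{\min\{1,2/r\}}$. There is $c>0$ such that the following holds for large $D$. With probability at least $1-2e^{-cD_*}$, every $x\neq0$ in a uniformly random subspace of $\mathbb R^D$ of dimension at most $cD_*$ satisfies*
$$1-\varepsilon\le\frac{\|x\|_r}{\mu_r^{1/r}D^{1/r-1/2}\|x\|}\le1+\varepsilon.$$

*(d) ([20, Thm. 3.2.12].) If $W\sim\mathrm{Wishart}_n(N,\Sigma)$, $N\ge n$ and $\gamma\ne0$, then $\gamma^T\Sigma^{-1}\gamma/\gamma^TW^{-1}\gamma\sim\chi^2_{N-n+1}$. In particular, for $D\ge n$, the minimum $\ell_2$-norm solution $G^+g_1$ of $Gx=g_1$ has squared norm $\chi^2_n/\chi^2_{D-n+1}$, with independent numerator and denominator. Its direction is uniform by rotation invariance.*

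The solution $\hat\theta$ is almost surely unique. For $r>1$ this follows from strict convexity. For $r=1$, all minimizers are supported on $\{i:|a_i^Tv|=1\}$, where $v$ is a dual solution. Almost surely, no $n+1$ signed columns lie on a common affine hyperplane, and any $n$ columns are linearly independent. This gives uniqueness. Since $y$ has a density given $A$, the $\ell_1$ solution has exactly $n$ nonzero entries.

**The reduced problem.** Fix a coordinate $j$ and a level $\rho>0$. Let $B$ and $\vartheta$ be $A$ and $\theta$ with coordinate $j$ deleted. Let $\eta\sim\mathcal N(0,\rho^2I_n)$ be independent of $B$, and define
$$V(\eta)=\min\Big\{\sum_i\psi(\vartheta_i+h_i):Bh=\eta\Big\}.$$
The function $V$ is finite and convex, so it is almost surely differentiable at $\eta$. Let $h$ be the minimizer, $v=\nabla V(\eta)$ and $g=B^Tv$. Then $g_i\in\partial\psi(\vartheta_i+h_i)$ for all $i$. Almost surely $\vartheta+h\ne0$, so $v\ne0$. Define
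$$\Gamma=\eta^Tv=h^Tg,\qquad H=1/\|v\|,\qquad \alpha=\Gamma H/\rho.$$
We write $\mathbb E_\rho$ for expectation in this problem. Its law does not involve $\theta_j$. With $1/r+1/r'=1$, the subgradient condition and Hölder's inequality give
$$\|g\|_{r'}\le\|\vartheta+h\|_r^{r-1},\qquad \big|\Gamma-\|\vartheta+h\|_r^r\big|\le\|\theta\|_r\|\vartheta+h\|_r^{r-1}.\tag{3}$$

The next lemma combines two familiar devices. One reads the distribution of a convex minimizer from the sign of a derivative [21]. The other conditions on a Gaussian feature, as in work on debiasing such as [22].

**Lemma 2 (law of one parameter).** *For $u\ge0$ and $\rho=\sqrt{\sigma^2+u^2}$,*
$$\Pr\{\Delta_j>u\}=\mathbb E_\rho\,\bar\Phi\Big(\frac{u\alpha+\rho H\psi'_+(\theta_j+u)}\sigma\Big),$$
$$\Pr\{\Delta_j<-u\}=\mathbb E_\rho\,\bar\Phi\Big(\frac{u\alpha-\rho H\psi'_-(\theta_j-u)}\sigma\Big).$$

*Proof.* The error $\Delta_j$ is the unique minimizer of the convex function $f(x)=\psi(\theta_j+x)+V(\sigma\xi-xa_j)$. Hence $\Delta_j>u$ if and only if $f'_+(u)<0$. Set
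$$\eta=\sigma\xi-ua_j,\qquad \zeta=(\sigma a_j+u\xi)/\rho.$$
Then $B$, $\eta\sim\mathcal N(0,\rho^2I)$ and $\zeta\sim\mathcal N(0,I)$ are independent, and $a_j=\sigma\zeta/\rho-u\eta/\rho^2$. Therefore
$$f'_+(u)=\psi'_+(\theta_j+u)-a_j^Tv=\psi'_+(\theta_j+u)+\frac{u\Gamma}{\rho^2}-\frac\sigma\rho\zeta^Tv.$$
Given $(B,\eta)$, the variable $H\zeta^Tv$ is standard Gaussian. This proves the first formula. The second follows by changing the signs of $a_j$ and $\theta_j$. ∎

**Lemma 3.** *We have $\alpha^2=\chi\,\Gamma^2/(\Gamma^2+\rho^2\|g\|^2)$, where $\chi\sim\chi^2_{m+1}$.*

*Proof.* Write $B=W^{1/2}Q$ with $W=BB^T$. The matrix $Q$ has orthonormal rows and is independent of $W\sim\mathrm{Wishart}_n(d-1,I)$. Put $x=W^{-1/2}\eta$, so that the constraint becomes $Qh=x$. Its multiplier $\gamma$ is a function of $(Q,x)$, and
$$v=W^{-1/2}\gamma,\qquad \|g\|=\|\gamma\|,\qquad \Gamma=x^T\gamma.$$
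Given $W$, the vector $x$ is $\mathcal N(0,\rho^2W^{-1})$. The joint density of $(W,x)$ is thus proportional to
$$(\det W)^{(d-n-1)/2}\exp\Big(-\tfrac12\operatorname{Tr}\big[W(I+xx^T/\rho^2)\big]\Big).$$
So, given $(Q,x)$, we have $W\sim\mathrm{Wishart}_n(d,(I+xx^T/\rho^2)^{-1})$. By Lemma 1(d), $\chi=(\|g\|^2+\Gamma^2/\rho^2)/\|v\|^2$ has law $\chi^2_{m+1}$. Substituting into $\alpha^2=\Gamma^2/(\rho^2\|v\|^2)$ finishes the proof. ∎

**Lemma 4.** *If $m\ge4$, then $\mathbb E\Delta_j^4\le(2d(\sigma+\|\theta\|))^4$.*

*Proof.* The vector $\theta+\sigma A^+\xi$ fits the samples. Hence
$$|\Delta_j|\le2\|\theta\|_r+\sigma\|A^+\xi\|_r\le\sqrt d\,(2\|\theta\|+\sigma\|A^+\xi\|).$$
By Lemma 1(d), $\mathbb E\|A^+\xi\|^4=\frac{n(n+2)}{(m-1)(m-3)}\le n^2$. Minkowski's inequality gives the claim. ∎

## B Proof of Theorem 1

Let $r=1$ and $t=\sqrt{2L}$. Condition (2) implies $t\to\infty$, $t=o(\sqrt n)$, $k=o(n)$ and $\ln d=o(n)$. We first control the reduced problem.

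**Lemma 5.** *For every $\varepsilon\in(0,1)$ there is $c>0$ such that, for large $n$ and all $j$ and $\rho$, the event*
$$\mathcal G=\{|H/t-1|\le\varepsilon,\ |\alpha/\sqrt n-1|\le\varepsilon\}$$
*has probability at least $1-e^{-cn}$. Moreover, uniformly in $j$ and $\rho$,*
$$\mathbb E_\rho[\mathbf 1_{\mathcal G}\bar\Phi(H)]=(1+o(1))\frac n{2d}.\tag{4}$$

*Proof. Step 1: a lower bound on $H$.* Since $\|B^Tv\|_\infty\le1$,
$$H\ge\min_{\|z\|=1}\max_{\|x\|_1\le1}z^TBx.$$
The right side is the inradius of a Gaussian polytope, whose order is a classical result of Gluskin. To get the constant, apply Lemma 1(a). In the auxiliary problem, put $x_i=\operatorname{sign}(g_{2,i})/n$ on the $n$ largest entries of $|g_2|$ and zero elsewhere. The auxiliary value is then at least the $n$-th largest $|g_{2,i}|$ minus $\|g_1\|/\sqrt n$.

The number of $i$ with $|g_{2,i}|\ge(1-\varepsilon/2)t$ is binomial. Since $d/n=e^{t^2/2}$, its mean eventually exceeds $8n$. So it is at least $n$ with probability at least $1-e^{-n}$. Also, $\|g_1\|\le2\sqrt n$ with probability at least $1-e^{-n/2}$. Thus $H\ge(1-\varepsilon)t$, except with exponentially small probability.

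*Step 2: a lower bound on $\Gamma$.* Let $J$ be the support of $\vartheta$ and $\kappa=(1-\varepsilon)\sqrt n/t$. The subgradient condition gives $\Gamma\ge\|h_{J^c}\|_1-\|h_J\|_1$. Consider the set $S$ of unit vectors $(b,x)\in\mathbb R^{d-1}\times[0,\infty)$ with
$$\|b_{J^c}\|_1-\|b_J\|_1\le\kappa x.$$
For $(b,x)\in S$ and standard Gaussians $Z_0,Z_1,\dots$,
$$\sum_iZ_ib_i+Z_0x\le\sum_{i\notin J}(|Z_i|-t)_+|b_i|+\sum_{i\in J}(|Z_i|+t)|b_i|+(|Z_0|+t\kappa)x.$$
We have $\mathbb E(|Z|-t)_+^2\le4\phi(t)/t^3$ and $d\phi(t)=n/\sqrt{2\pi}$. By Cauchy–Schwarz, the width of $S$ therefore satisfies
$$\omega^2\le\frac{4d\phi(t)}{t^3}+k(1+t)^2+(1+t\kappa)^2=\big((1-\varepsilon)^2+o(1)\big)n.$$
The vector $(h,\rho)$ lies in the kernel of the standard Gaussian matrix $[B,-\eta/\rho]$. By Lemma 1(b), $\Gamma\ge\kappa\rho$, except with exponentially small probability.

*Step 3: the event $\mathcal G$.* With the same type of probability, $\alpha\le\|\eta\|/\rho\le(1+\varepsilon)\sqrt n$. Step 2 gives $\alpha\ge\kappa H$. Together with Step 1, this yields
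$$\alpha\ge(1-\varepsilon)^2\sqrt n,\qquad H\le\frac{1+\varepsilon}{1-\varepsilon}\,t.$$
Starting from a smaller $\varepsilon$ proves the first claim.

*Step 4: proof of (4).* Consider the full model with $\theta_j$ replaced by $0$ and noise level $\rho$. Lemma 2 with $u=0$ gives $\Pr\{\hat\theta_j\ne0\}=2\mathbb E_\rho\bar\Phi(H)$. The coordinates with true value zero are exchangeable. There are between $d-k$ and $d$ of them, and between $n-k$ and $n$ of them are nonzero in $\hat\theta$. Hence
$$\frac{n-k}d\le2\mathbb E_\rho\bar\Phi(H)\le\frac n{d-k}.$$
Since $e^{-cn}=o(n/d)$, (4) follows. ∎

We now prove that, uniformly in $j$,
$$\mathbb E\Delta_j^2=(1+o(1))\Big[\min\Big\{\theta_j^2,\frac{2\sigma^2L}n\Big\}+\frac{\sigma^2}{dL}\Big].\tag{5}$$
Summing (5) over $j\le p$ gives Theorem 1.

By scaling and symmetry, assume $\sigma=1$ and $\theta_j\ge0$. Fix a small $\varepsilon$, take $c$ from Lemma 5, and put $U=e^{cn/4}$. For large $n$ we have $\theta_j\le U$. With $\rho=\sqrt{1+u^2}$, define
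$$F_\pm(u)=\mathbb E_\rho[\mathbf 1_{\mathcal G}\bar\Phi(u\alpha\pm\rho H)].$$
Insert Lemma 2 into $\mathbb E\Delta_j^2=\int_0^\infty2u\Pr\{|\Delta_j|>u\}\,du$. By Lemma 4, the range $u>U$ contributes at most $\mathbb E\Delta_j^4/U^2\le e^{-cn/2+o(n)}$. On $[0,U]$, the complement of $\mathcal G$ contributes at most $2U^2e^{-cn}$. Both are $o(1/(dL))$, so
$$\mathbb E\Delta_j^2=\underbrace{4\int_0^UuF_+(u)\,du}_{\text{Term 1}}+\underbrace{\int_0^{\theta_j}2u\,(F_-(u)-F_+(u))\,du}_{\text{Term 2}}+o\Big(\frac1{dL}\Big).$$

**Term 1.** For $z>0$, the Gaussian hazard rate $\phi(z)/\bar\Phi(z)$ lies in $[z,z+1/z]$. Hence, for $a\ge0$,
$$e^{-a(H+a+1/H)}\le\frac{\bar\Phi(H+a)}{\bar\Phi(H)}\le e^{-aH}.$$
Take $a=u\alpha+(\rho-1)H$ and write $u=x/(t\sqrt n)$. On $\mathcal G$ we have $aH\ge(1-\varepsilon)^2x$. For $x$ in a fixed interval $[0,x_0]$, we also have $a\le(1+\varepsilon)x/t+O(1/(tn))$, and so $a(H+a+1/H)\le(1+\varepsilon)^2x+o(1)$. By (4) and $t^2=2L$,
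$$\frac{1-o(1)}{dL}\int_0^{x_0}xe^{-(1+\varepsilon)^2x}dx\le\text{Term 1}\le\frac{1+o(1)}{dL}\int_0^\infty xe^{-(1-\varepsilon)^2x}dx.$$
As $x_0$ is arbitrary, Term 1 equals $(1+O(\varepsilon)+o(1))/(dL)$.

**Term 2.** Let $\lambda=t/\sqrt n$. We always have $0\le F_--F_+\le1$.

If $u\le(1-3\varepsilon)\lambda$, then on $\mathcal G$ we have $u\alpha-\rho H\le-\varepsilon t$ and $u\alpha+\rho H\ge(1-\varepsilon)t$. So $F_--F_+\to1$ uniformly in this range.

For larger $u$, put $\lambda'=(1+\varepsilon)\lambda/(1-2\varepsilon)$. Using $\rho\le1+u$ and $t=o(\sqrt n)$, we get on $\mathcal G$
$$u\alpha-\rho H\ge(1-2\varepsilon)\sqrt n\,(u-\lambda').$$
It follows that $\int_{\lambda'}^\infty2uF_-(u)\,du=O(\lambda/\sqrt n+1/n)=o(\lambda^2)$. This range occurs in Term 2 only if $\theta_j>\lambda'$.

Thus Term 2 equals $(1+O(\varepsilon)+o(1))\min\{\theta_j^2,\lambda^2\}$. Letting $\varepsilon\downarrow0$ proves (5). ∎

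## C Proof of Theorem 2

The lower bound is known for unbounded sparse vectors [13, 14]. We include a short proof, using the standard prior with one spike per block, because we need bounded vectors and unequal noise levels.

**Lemma 6.** *Suppose we observe independent samples $(x_i,y_i)$, where $x_i\sim\mathcal N(0,I_p)$ and $y_i=x_i^Tw+\sigma_i\xi_i$. Let $\mathcal I=\sum_i\sigma_i^{-2}$ and $p/s\to\infty$. For each $\varepsilon\in(0,1)$ there is a prior on $s$-sparse vectors with $\|w\|^2\le2s\ln(p/s)/\mathcal I$ whose Bayes risk is at least $(1-\varepsilon-o(1))\,2s\ln(p/s)/\mathcal I$.*

*Proof.* Form $s$ disjoint blocks of $N=\lfloor p/s\rfloor$ coordinates. In each block independently, place one entry $a$ at a uniform position, where $a^2=2(1-\varepsilon)\ln N/\mathcal I$. Revealing the other blocks can only reduce the Bayes risk of a given block. So it suffices to treat one block, with spike position $J$.

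Let $P_0$ be the law under which the $y_i\sim\mathcal N(0,\sigma_i^2+a^2)$ are independent of the features. Let $\Lambda_l$ be the likelihood ratio of $\{J=l\}$ against $P_0$. The posterior is $\pi_l=\Lambda_l/\sum_{l'}\Lambda_{l'}$, and the Bayes risk is $a^2(1-\mathbb E\pi_J)$. For any $M>0$,
$$\mathbb E[\pi_J\mathbf 1_{\Lambda_J\le M}]=\frac1N\sum_l\mathbb E_{P_0}[\Lambda_l\pi_l\mathbf 1_{\Lambda_l\le M}]\le\frac MN.$$
Under the true law,
$$\ln\Lambda_J=\frac12\sum_i\Big[\ln\Big(1+\frac{a^2}{\sigma_i^2}\Big)+\frac{y_i^2}{\sigma_i^2+a^2}-\xi_i^2\Big].$$
Its mean is at most $(1-\varepsilon)\ln N$, and its variance is $\sum_ia^2/(\sigma_i^2+a^2)\le2\ln N$. With $M=N^{1-\varepsilon/2}$, Chebyshev's inequality gives $\Pr\{\Lambda_J>M\}\to0$. Hence $\mathbb E\pi_J\to0$. Summing over the blocks proves the lemma. ∎

Take $q_{(1)}=0$ and $\mathcal I=n/\sigma^2$. The task-specific features then carry no information, and the prior lies in $\Theta$ for large $n$. This proves the minimax lower bound.

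Theorem 1 holds along every sequence in $\Theta$, so it holds uniformly over $\Theta$. Term T1 is largest when $w_{(1)}$ has $s$ entries equal to $\sigma\sqrt{2L/n}$, and this vector is eventually admissible. With $L_0=\ln(p/s)$, we get
$$\frac{\sup_\Theta\mathcal R}{2\sigma^2sL_0/n}\sim\frac L{L_0}+\frac{e^{L_0-L}}{2LL_0}.$$
If $L\le(1-\varepsilon)L_0$ along a subsequence, the second term diverges there. So the sum tends to $1$ exactly when $L\sim L_0$ and $e^{L_0-L}=o(L_0^2)$. These are the stated conditions.

They hold for $d=\lceil np/s\rceil$. This choice also leaves room for the true task-specific features, since $d-p\ge n-s\ge s_{(1)}$ for large $n$. ∎

## D Proof of Theorem 3

In this section, constants may depend on $r$, $\sigma$ and the nonzero entries of $\theta$. They do not depend on $n$, $p$ or $d$.

### D.1 A lower bound for every $d$

**Lemma 7.** *Let $r\ge1$, $\theta_j\ne0$ and $m_1=\min\{m,n\}$. For large $n$ and all $d>n$,*
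$$\mathbb E\Delta_j^2\ge c\min\{1,m_1^r/n^2\}.$$
*If $m\le n$, then also $\mathbb E\Delta_j^2\ge c/m$.*

*Proof.* Assume $\theta_j>0$ and let $0<u\le\theta_j/2$. In the second formula of Lemma 2, the argument of $\bar\Phi$ has the sign of $u\Gamma-\rho^2(\theta_j-u)^{r-1}$. Thus
$$\Pr\{\Delta_j<-u\}\ge\tfrac12\Pr\nolimits_\rho\{u\Gamma\le\sigma^2(\theta_j/2)^{r-1}\}.\tag{6}$$
Let $h_1$ be the minimum $\ell_2$-norm solution of $Bh_1=\eta$ that uses only the first $n+m_1-1$ columns. By Lemma 1(d), $\|h_1\|^2=\rho^2\chi^2_n/\chi^2_{m_1}$. Its direction is uniform on those coordinates, so $\mathbb E(\|h_1\|_r/\|h_1\|)^r\le Cn^{1-r/2}$. Since $\rho$ is bounded, $\|h_1\|_r^r\le Cnm_1^{-r/2}$ with probability at least $1/2$.

On this event, (3) and the optimality of $h$ give
$$\Gamma\le(2\|\theta\|_r+\|h_1\|_r)^r\le C(1+nm_1^{-r/2}).$$
Take $u=c\min\{1,m_1^{r/2}/n\}$ with $c$ small. The probability in (6) is then at least $1/4$, which proves the first bound.

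For the second bound, let $\mathbb E^0$ refer to the model with $\theta_j$ replaced by $0$. By Lemma 2, $\Pr\{\Delta_j<-u\}$ is nondecreasing in $\theta_j$, and $\Delta_j$ is symmetric when $\theta_j=0$. So $\mathbb E\Delta_j^2\ge\frac12\mathbb E^0\Delta_j^2$.

Let $J$ be the true support in that model. Project the equation $A\Delta=\sigma\xi$ onto the orthogonal complement of the columns in $J$. The result is a Gaussian system of $n-|J|$ equations in the $d-|J|$ unknowns $\Delta_{J^c}$. Lemma 1(d) and Jensen's inequality give
$$\mathbb E^0\|\Delta_{J^c}\|^2\ge\frac{\sigma^2(n-|J|)}{m+1}.$$
The coordinates in $J^c$ are exchangeable, and there are at most $d\le2n$ of them. The second bound follows. ∎

### D.2 The critical range

**Lemma 8.** *Let $r>1$ and $m/n^{2/(r+1)}\to\tau\in(0,\infty)$. For every fixed $j$,*
$$m\,\mathbb E\Delta_j^2\to\sigma^2+b_j^2,\qquad b_j=\sigma^{2-r}\tau^{(r+1)/2}\psi'(\theta_j)/\mu_r.$$

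*Proof.* Put $T_\rho=\rho(\mu_rn)^{1/r}/\sqrt m$. This tends to infinity uniformly over $\rho\ge\sigma$. We first show that, for each $\varepsilon>0$ and uniformly over $\rho\ge\sigma$,
$$\Pr\nolimits_\rho\{|\Gamma/T_\rho^r-1|>\varepsilon\ \text{ or }\ |\alpha/\sqrt m-1|>\varepsilon\}\le Ce^{-cm}.\tag{7}$$
Here $c$ and $C$ also depend on $\varepsilon$.

Let $h_0=B^+\eta$. Both $h$ and $h_0$ lie in $\{x:Bx\in\operatorname{span}\eta\}$. By rotation invariance, this is a uniformly random $m$-dimensional subspace of $\mathbb R^{d-1}$. Since $2/(r+1)<\min\{1,2/r\}$, Lemma 1(c) applies to it.

By Lemma 1(d) and chi-square concentration, $\|h_0\|/(\rho\sqrt{n/m})$ is within $\varepsilon$ of $1$, except with probability $Ce^{-cm}$. We also have $\|h\|\ge\|h_0\|$, $\|\vartheta+h\|_r\le\|\vartheta+h_0\|_r$, $\|\vartheta\|_r=O(1)$ and $d\sim n$. Together these give
$$\|\vartheta+h\|_r=(1+O(\varepsilon))T_\rho.$$
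By (3), $\Gamma=(1+O(\varepsilon))T_\rho^r$. Using $\|g\|\le d^{(1/r-1/2)_+}\|g\|_{r'}$, we further obtain
$$\frac{\rho\|g\|}\Gamma\le\frac{C\rho\,n^{(1/r-1/2)_+}}{T_\rho}\le C\sqrt{\frac m{n^{\min\{1,2/r\}}}}\to0.$$
Lemma 3 and $\Gamma>0$ now give $\alpha=(1+O(\varepsilon))\sqrt m$, except with probability $Ce^{-cm}$. This proves (7).

Put $u=x/\sqrt m$. When $\Gamma>0$, the argument of $\bar\Phi$ in the first formula of Lemma 2 equals
$$\frac\alpha{\sigma\sqrt m}\Big(x+\frac{\sqrt m\,\rho^2}\Gamma\psi'(\theta_j+u)\Big).\tag{8}$$
For fixed $x\ge0$, we have $\rho\to\sigma$, and (7) shows that (8) tends to $(x+b_j)/\sigma$ in probability. The argument for the lower tail tends to $(x-b_j)/\sigma$ in the same way. Hence $\sqrt m\,\Delta_j$ converges in law to $\mathcal N(-b_j,\sigma^2)$.

It remains to pass to second moments. The second summand in (8) is negative only when $u<|\theta_j|$. In that case $\rho$ is bounded, so the summand is bounded outside the exceptional event in (7). The lower tail is analogous. Thus, for $x\ge C$,
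$$\Pr\{\sqrt m|\Delta_j|>x\}\le2\bar\Phi\Big(\frac{x-C}{2\sigma}\Big)+Ce^{-cm}.$$
Integrate this against $2x\,dx$. Up to $x=n^5$, the last term contributes $o(1)$. By Lemma 4, the range $x>n^5$ contributes at most $m^2\mathbb E\Delta_j^4/n^{10}=o(1)$. So $m\Delta_j^2$ is uniformly integrable, and the second moments converge. ∎

### D.3 Optimizing over $d$

Apply Lemma 7 to one true common feature. This gives $\mathcal R\ge cn^{-2/(r+1)}$ for every $r\ge1$, every $p$ and every $d>n$.

Let $r>1$. Lemma 7 also shows that $n^{2/(r+1)}\mathcal R\to\infty$ if $m/n^{2/(r+1)}$ tends to $0$ or $\infty$. If this ratio tends to $\tau\in(0,\infty)$, then Lemma 8 gives
$$n^{2/(r+1)}\mathcal R\to p\sigma^2/\tau+\beta\tau^r.$$
The right side has the unique minimizer $\tau_*$, with value $(1+1/r)p\sigma^2/\tau_*$. Passing to subsequences proves both claims for $r>1$.

Let $r=1$. We claim that $\mathcal R=O(1/n)$ at $d=ln$ for some fixed integer $l\ge2$. If not, we can choose increasing $n_l\ge l$ such that $n_l\mathcal R\ge l$ at $n=n_l$ and $d=l\,n_l$. This sequence satisfies (2) with $L=\ln l$. Theorem 1 then gives $n_l\mathcal R=O(\ln l)$, a contradiction. ∎

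## E Proof of Proposition 1

The stated asymptotic error follows from (1) and Theorem 2, because $\mathcal L_{\rm co}=\mathcal R$.

For the lower bound, set $q_{(1)}=0$. Give $w=w_{(1)}=w_{(2)}$ the prior of Lemma 6 with
$$\mathcal I=n/\sigma^2+n_{(2)}/\sigma_{(2)}^2\sim n/\sigma^2.$$
Independently, let $q_{(2)}\sim\mathcal N(0,\nu I)$. The Bayes risk is the sum of the Bayes risks for $w$ and for $q_{(2)}$.

After $q_{(2)}$ is revealed, Lemma 6 bounds the first risk below by $(1-\varepsilon-o(1))\,2\sigma^2s\ln(p/s)/n$.

Let $Z_{(2)}\in\mathbb R^{p_{(2)}\times n_{(2)}}$ hold the target-specific features. After $w$ is revealed, the second risk is
$$\mathbb E\operatorname{Tr}\big(Z_{(2)}Z_{(2)}^T/\sigma_{(2)}^2+\nu^{-1}I\big)^{-1}.$$
As $\nu\to\infty$, this increases to $\sigma_{(2)}^2p_{(2)}/(n_{(2)}-p_{(2)}-1)$. Adding the two bounds and letting $\varepsilon\downarrow0$ completes the proof. ∎
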